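# On a Partially Linear Model with Doubly Robust Inference but No Regular Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust tests and confidence intervals can remain valid when one of two machine learning fits is inconsistent, but the underlying estimators are then typically non-regular. Dukes, Vansteelandt and Whitney (2024) asked whether this can be avoided. We show by example that in general it cannot. We construct a learner, and a dense submodel of the Gaussian linear model with countably many covariates, such that their estimator (with least squares auxiliary regressions) is asymptotically linear at every law in the submodel. The efficiency bound is finite and equals that of the full linear model. Nevertheless, under an explicit prior on the nuisance parameters, every estimator is non-regular at almost every law. Moreover, for almost every law and exposure effect, any root-$n$ limit distribution is that of the doubly robust estimator convolved with noise, and its limits under linear local alternatives carry exactly the same bias. Either nuisance parameter may be the misspecified one. In the example both can be estimated consistently, with a product of errors that exceeds $n^{-1/2}$ by at most an arbitrarily slowly growing factor.

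## 1. Introduction

An exposure effect estimator that combines an outcome regression with a propensity score can be consistent when only one of the two is. The usual theory of inference asks for more, namely that both fits are consistent and that the product of their errors is $o_P(n^{-1/2})$ (Chernozhukov et al., 2018). M. van der Laan (2014) and Benkeser et al. (2017) found that additional low-dimensional regressions can restore asymptotic linearity when one fit is inconsistent. Dukes, Vansteelandt and Whitney (2024), henceforth DVW, developed this idea for the partially linear model. They also identified a cost: their estimator acquires a bias when the well-estimated nuisance parameter is perturbed on the $n^{-1/2}$ scale. They left open whether data-adaptive doubly robust inference is possible without such non-regularity.

There are reasons to expect that it is. Positive results are available for sparse estimators (Smucler et al., 2019; Tan, 2020; Dukes et al., 2020). Gu et al. (2026) and Gu (2026) obtain root-$n$ rates when one nuisance parameter is closely approximated by a known class of small Rademacher complexity. L. van der Laan et al. (2024) show that, under a partial orthogonality condition, a calibrated estimator is efficient once the poorer fit is consistent at any rate. Since universally consistent regression estimators exist, one might hope that regularity can always be recovered by improving that fit slowly.

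Existing lower bounds do not exclude this. Those of Balakrishnan et al. (2023), Jin and Syrgkanis (2024) and Hu and Simchi-Levi (2026) concern worst-case rates. So do those of Bonvini et al. (2024), who work under conditions closest to the ones in DVW. Where a root-$n$ estimator exists, a bound on rates cannot determine its variance or its local bias.

In this paper we give a negative answer. We exhibit one learner and one model on which the estimator of DVW is asymptotically linear everywhere, and for which no regular estimator exists. The obstruction is exact. At almost every law under a prior that we construct, no test can persistently separate two linear local alternatives that shift the doubly robust estimator by the same amount. We deduce that the local bias found by DVW is forced, that their variance cannot be reduced, and that their score test attains the power envelope for pointwise valid tests. Where the two fits are the ones we construct, dropping their correction loses even root-$n$ consistency.

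The example may also be of interest for semiparametric theory. Regular estimators are known not to exist for non-differentiable parameters (Hirano and Porter, 2012); see Graham and Rotnitzky (2026) for related findings in inverse problems. Ritov and Bickel (1990) gave differentiable parameters with no root-$n$ consistent estimator. Our parameter is differentiable and has an asymptotically linear estimator at every law, so that it is regularity alone that fails. We know of no earlier example of this kind.

Several of our tools are borrowed. The prior acts on widely separated scales, as in Ritov and Bickel (1990). It uses undetectable confounding in the spirit of Robins and Ritov (1997), through a sparse Gaussian mixture of the type used by Cai and Guo (2017). Our convolution theorem adapts that of Hájek (1970) and the almost-everywhere argument of Le Cam and Bahadur (see van der Vaart, 1998, Chapter 8).

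## 2. Review of doubly robust inference and regularity

We observe $n$ independent copies of $(L,A,Y)\sim P$, where
$$A=g_0(L)+U,\qquad Y=\theta_0A+m_0(L)+\epsilon .$$
As in Section 4.2 of DVW, $U$ and $\epsilon$ are independent standard normal variables that are independent of $L$. We write $Pf$ for an expectation and $\mathbb P_nf$ for a sample average. Given cross-fitted estimates $\hat g$ and $\hat m$, the *uncorrected* estimator (Robins et al., 1992) solves
$$\mathbb P_n\{(A-\hat g)(Y-\theta A-\hat m)\}=0. \tag{1}$$
Its bias is governed by the drift $P\{(g_0-\hat g)(m_0-\hat m)\}$.

Let $g^*$ and $m^*$ be the limits of the fits. DVW estimate the univariate regressions
$$M^*=\mathbb E(A-g^*\mid m^*),\qquad G^*=\mathbb E(Y-\theta_0A-m^*\mid g^*).$$
They update $\hat m$ by least squares along $\hat M$, and $\hat g$ along $\hat G$, before forming the score. When $m^*=m_0$ and $g^*\ne g_0$, the central requirement in their Assumption 3 is
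$$\|\mathbb E(A-g^*\mid m_0,\hat m)-M^*\|_{P,2}\;\|\hat m-m_0\|_{P,2}=o_P(n^{-1/2}), \tag{2}$$
where $\hat m$ is held fixed in the conditional expectation. A symmetric condition applies when the outcome regression is misspecified.

**Example 1 (Gaussian linear model).** Let $L=(L_1,L_2,\dots)$ have independent standard normal entries, and let $g_0=\gamma^TL$ and $m_0=\beta^TL$ for $\gamma,\beta\in\ell_2$. For a direction $s=(s_\theta,s_m,s_g)$ in $\mathcal H=\mathbb R\times\ell_2\times\ell_2$, let $P_{n,s}$ be the joint law of $n$ observations with parameters
$$\theta_n=\theta_0+s_\theta/\sqrt n,\qquad \beta+s_m/\sqrt n,\qquad \gamma+s_g/\sqrt n .$$
These alternatives are locally asymptotically normal, with scores
$$\mathbb Bs=\epsilon(s_\theta A+s_m^TL)+Us_g^TL .$$
The efficient influence function is $\epsilon U$, and the efficiency bound is 1.

We work in this model from now on. An estimator $T_n$ is *regular* at $P$ if $\sqrt n(T_n-\theta_n)$ has the same limit distribution under $P_{n,s}$ for every $s\in\mathcal H$. Regularity in the unrestricted partially linear model implies this property.

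## 3. Construction of the example

### 3.1 Two forms of misspecification

The learner in Section 3.2 returns a pair $(\hat\gamma,\hat\beta)$. In Scenario M, the analyst uses $\hat m=\hat\beta^TL$ and the inconsistent fit $\hat g=0$. In Scenario G, the analyst uses $\hat g=\hat\gamma^TL$ and $\hat m=0$.

To treat the two together, let $y$ be the coefficient vector that is fitted and $x$ the one that is ignored. Write the corresponding responses as
$$S=x^TL+\varepsilon_S,\qquad F=y^TL+\varepsilon_F .$$
Define
$$r=r(x,y)=x-\kappa y,\qquad \kappa=\langle x,y\rangle/\|y\|^2,$$
with $\kappa=0$ if $y=0$. Then $\mathbb E(S\mid y^TL)=\kappa y^TL$, so $r^TL$ is the misspecification that the auxiliary regression does not repair. The influence function found by DVW becomes
$$\psi=\varepsilon_F(\varepsilon_S+r^TL)/V .$$
The table gives $V$, the variance $\tau^2=P\psi^2$ and their local bias $\mu_s$.

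| | Scenario M | Scenario G |
|---|---|---|
| $(x,y)$ | $(\gamma,\beta)$ | $(\beta,\gamma)$ |
| $(S,F)$ | $(A,\;Y-\theta_0A)$ | $(Y-\theta_0A,\;A)$ |
| $V$ | $1+\lVert r\rVert^2$ | $1$ |
| $\tau^2$ | $1/(1+\lVert r\rVert^2)$ | $1+\lVert r\rVert^2$ |
| $\mu_s$ | $\langle r,s_m\rangle/V$ | $\langle r,s_g\rangle$ |

In both scenarios, direct calculation gives
$$\nu(s):=P(\psi\,\mathbb Bs)=s_\theta+\mu_s .$$

The auxiliary regressions are exactly linear here, so we fit them by least squares through the origin in place of kernel smoothing. The procedure of DVW then takes a simple form. Split the sample into two halves. In each half, regress $A$ and $Y$ through the origin on $\hat y^TL$, where $\hat y$ is learned from the other half. Call the residuals $\tilde A$ and $\tilde Y$. The doubly robust score is $\tilde A(\tilde Y-\theta\tilde A)$, and the estimator is
$$\hat\theta=\mathbb P_n(\tilde A\tilde Y)/\mathbb P_n(\tilde A^2).$$

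### 3.2 The learner

Fix $b\in(0,1/4)$ and a non-decreasing sequence $c_n\to\infty$ with $c_n=O(\log n)$. The sequence may diverge as slowly as we please. Choose integers $4\le n_1<n_2<\cdots$, each a power of four, such that
$$n_{j+1}\ge n_j^{2/b},\qquad c_{n_j}\ge 8^j .$$
Then $K^j=n_j^{o(1)}$ for every constant $K>0$. Set
$$h_j=2^{-j}n_j^{-1/2},\qquad w_j=2^{j}n_j^{-1/2},\qquad \delta_j=h_j\lceil n_j^{-b}/h_j\rceil,$$
$$p_j=\lceil \exp(jn_j^{1-2b})\rceil,\qquad N_j=8^jn_j .$$
The grids $h_j\mathbb Z$ are nested, and $\delta_j\sim n_j^{-b}$.

On a training sample of size $n\in[N_j,N_{j+1})$, the learner proceeds as follows.

1. Select covariates $1,\dots,j$, and every $k\le p_j$ for which $\max\{|\mathbb P_n(AL_k)|,|\mathbb P_n(YL_k)|\}\ge\delta_j/j$.
2. Regress $A$ on the selected covariates. Regress $Y$ on $A$ and the selected covariates.
3. Round the covariate coefficients to the nearest multiples of $h_j$, which gives $\hat\gamma$ and $\hat\beta$. Set all other coefficients to zero.

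If $n<N_1$ or a design matrix is singular, the learner returns zero. This is double selection (Belloni et al., 2014) followed by Le Cam's discretisation. It uses neither $\theta_0$ nor knowledge of the scenario.

### 3.3 The prior

A *start* consists of an integer $j_0\ge1$ and vectors $x^{j_0},y^{j_0}$ that are supported on the first $j_0$ coordinates and have entries in $h_{j_0}\mathbb Z$. Superscripts on $x$, $y$ and $r$ index stages. For each $j>j_0$, make the following independent draws.

* An index $k_j$ is uniform on $B_j=\{p_{j-1}+1,\dots,p_j\}$. Note that $k_j>j$.
* Two vectors $\xi_j$ and $\eta_j$ have their first $j$ entries independent and uniform on the $4^j$ points of $(w_j,2w_j]\cap h_j\mathbb Z$. Their other entries are zero.

Put $r^{j-1}=r(x^{j-1},y^{j-1})$, and let $\lambda_j$ be the multiple of $h_j$ nearest to $-\langle r^{j-1},\eta_j\rangle/\delta_j$, with ties rounded up. With $e_k$ the $k$th unit vector, define
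$$x^j=x^{j-1}+\xi_j+\delta_je_{k_j},\qquad y^j=y^{j-1}+\eta_j+\lambda_je_{k_j}. \tag{3}$$

These sequences converge in $\ell_2$ to limits $x$ and $y$ (Appendix A.3). Call a start *admissible* if $x$ and $y$ are linearly independent for every realisation of the draws. There are countably many admissible starts, and we give each a positive probability. Let $\Pi$ be the resulting distribution of $(\gamma,\beta)$, and let $\Omega$ be the set of pairs that can be produced.

The idea is as follows. At sample size $n_j$, the increment $\eta_j$ can be detected, but the confounder $L_{k_j}$ cannot be located within $B_j$. That confounder induces a residual covariance $\delta_j\lambda_j\approx-\langle r,\eta_j\rangle$, which looks like an exposure effect. The estimator $\hat\theta$ removes neither $\langle r,\eta_j\rangle$ nor $\delta_j\lambda_j$, and the two biases cancel. A regular estimator has to remove the first, and is then left with the second.

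## 4. Theoretical results

Throughout, we fix one of the two scenarios, together with $b$ and $(c_n)$. Proofs are in the Appendix.

### 4.1 Doubly robust asymptotic linearity

Let $\mathcal M$ be the set of laws in Example 1 for which $\gamma$ and $\beta$ are linearly independent and the learner satisfies two conditions.

**Assumption 1 (Rates).** $\|\hat y-y\|=O_P(c_nn^{b-1/2})$ and $\|\hat x-x\|=O_P(c_nn^{-b})$.

**Assumption 2 (Generated regressor).**
$$\|\mathbb E(S\mid y^TL,\hat y^TL)-\mathbb E(S\mid y^TL)\|_{P,2}\;\|\hat y-y\|=o_P(n^{-1/2}).$$

Assumption 2 is condition (2), or its counterpart in Scenario G. By Assumption 1, the fit that is used converges faster than $n^{-1/4}$. Its rate is nearly parametric when $b$ is small.

**Theorem 1.**

*(i) At every $P\in\mathcal M$,*
$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb P_n\psi+o_P(1),$$
*and the studentised score statistic at $\theta_0$ equals $\sqrt n\,\mathbb P_n\psi/\tau+o_P(1)$. Under $P_{n,s}$, $\sqrt n(\hat\theta-\theta_n)\rightsquigarrow N(\mu_s,\tau^2)$.*

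*(ii) The model $\mathcal M$ contains every law with $\theta_0\in\mathbb R$ and $(\gamma,\beta)\in\Omega$.*

*(iii) The prior $\Pi$ gives positive probability to every ball in $\ell_2\times\ell_2$. For each $P\in\mathcal M$ and $s\in\mathcal H$, there is a path $P_t$ in $\mathcal M$ through $P$, with exposure effect $\theta_0+ts_\theta$ and score $\mathbb Bs$ at $t=0$, such that $\|P_{1/\sqrt n}^{\,n}-P_{n,s}\|_{TV}\to0$.*

Part (i) is the conclusion of DVW. We prove it directly because their technical conditions involve bounded functions. Part (iii) shows that $\mathcal M$ has the tangent space and efficiency bound of Example 1. The non-regularity below therefore occurs along paths inside the model.

### 4.2 Limits on tests and confidence intervals

For a sequence $(a_n)$, write $\operatorname{Av}_J(a_n)=J^{-1}\sum_{j=1}^Ja_{n_j}$. Our main result applies to arbitrary functions of the data.

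**Theorem 2.** *Fix $\theta_0$ and any statistics $\phi_n$ with values in $[0,1]$. For $\Pi$-almost every $(\gamma,\beta)$, the following holds simultaneously for all $s,s'\in\mathcal H$ with $\nu(s)=\nu(s')$:*
$$\operatorname{Av}_J\big(P_{n,s}\phi_n-P_{n,s'}\phi_n\big)\to0\qquad\text{as }J\to\infty .$$
*In particular, $\liminf_nP_{n,s}\phi_n\le\limsup_nP_{n,s'}\phi_n$.*

Thus, on average over the sample sizes $n_j$, every procedure responds to a nuisance perturbation as it would to an exposure effect of $\mu_s/\sqrt n$. This remains true for procedures that are designed with full knowledge of $\Pi$.

**Corollary 3.** *Fix $\theta_0$, $\alpha\in(0,1/2)$, tests $\phi_n$ of $\theta=\theta_0$, and intervals $C_n$. The following hold for $\Pi$-almost every $(\gamma,\beta)$.*

*(i) If $\limsup_nP_{n,s}\phi_n\le\alpha$ whenever $s_\theta=0$, then $\liminf_nP_{n,s}\phi_n\le\alpha$ for every $s\in\mathcal H$.*

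*(ii) If $\limsup_nP_{n,0}\phi_n\le\alpha$, then for every $s\in\mathcal H$,*
$$\liminf_nP_{n,s}\phi_n\le\Phi\big\{|s_\theta+\mu_s|/\tau-\Phi^{-1}(1-\alpha)\big\}.$$

*(iii) If $\liminf_nP_{n,s}(\theta_n\in C_n)\ge1-\alpha$ for every $s\in\mathcal H$, then the length of $C_n$ is not $O_P(n^{-1/2})$.*

By (i) and (iii), local uniformity is incompatible with parametric-rate inference. By Theorem 1(i), the one-sided doubly robust score test in the direction of $\nu(s)$ attains the bound in (ii).

### 4.3 Regularity and efficiency

**Theorem 4.** *Let $T_n$ be any sequence of estimators.*

*(i) For every $\theta_0$, $T_n$ is non-regular at $\Pi$-almost every $(\gamma,\beta)$. In particular, no estimator is regular on $\mathcal M$.*

*(ii) The following holds for almost every $(\theta_0,\gamma,\beta)$ under the product of Lebesgue measure and $\Pi$. If $\sqrt n(T_n-\theta_0)$ converges in distribution under $P$, then its limit is $N(0,\tau^2)*\mathcal K$ for some distribution $\mathcal K$. If, in addition, $\sqrt n(T_n-\theta_n)$ converges in distribution under $P_{n,s}$ for some $s\in\mathcal H$, then that limit is*
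$$N(\mu_s,\tau^2)*\mathcal K .$$

An exceptional set is needed, since an estimator that inserts one particular $(g_0,m_0)$ into (1) is regular at that law. The estimator $\hat\theta$ attains (ii) with $\mathcal K$ a point mass at zero. In this sense neither the variance nor the local bias obtained by DVW can be improved.

The consequence is sharpest in Scenario G. There the best attainable variance is $1+\|r\|^2$, while the efficiency bound is 1. By Theorem 1(iii), the ratio exceeds any given constant with positive prior probability. The prognostic information in $r^TL$ cannot be used, even though it is consistently estimable and the propensity score can be learned at nearly the parametric rate.

### 4.4 Results for the uncorrected estimator

On $\mathcal M$, the product of the errors of $\hat\gamma$ and $\hat\beta$ is $O_P(c_n^2n^{-1/2})$. Were it $o_P(n^{-1/2})$, the solution of (1) based on both fits would have influence function $\epsilon U$ and would be regular. As a general guarantee of regular inference, the product-rate condition therefore cannot be relaxed by any diverging factor, even when doubly robust inference is known to be valid.

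The correction of DVW is also needed in the example.

**Proposition 5.** *Use two-fold cross-fitting with the learner of Section 3.2. For every $\theta_0$ and $\Pi$-almost every $(\gamma,\beta)$, the solution of (1) based on the two consistent fits is not root-$n$ consistent. If $\langle\gamma,\beta\rangle\ne0$, neither is the solution based on the fits of Section 3.1.*

## 5. Discussion

We have shown that non-regularity can be a property of the doubly robust inference problem, and not only of a particular estimator. No general method can turn asymptotic linearity under Assumptions 1 and 2 into regularity. DVW observed that an inconsistent fit might sometimes be preferable to a slowly converging one. In our model this holds in a strong form. The inconsistent fit yields an optimal estimator, and by Theorem 4(i) no choice of consistent fits or corrections delivers the efficient influence function on a set of positive prior probability.

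The example is compatible with the positive results cited in the Introduction. At sample size $N_j$, our learner selects from $p$ covariates with $\log p=N_j^{1-2b+o(1)}$, and it borrows strength from the other response to find the weak coefficients. The exponent $1-2b$ can be arbitrarily close to $1/2$, but it lies outside the range $\log p=o(\sqrt n)$ of the sparse theory.

The results have limitations. The prior is adversarial, and it is matched to the rounding step of the learner. The obstruction is established along a sequence of sample sizes that grows too quickly for simulation to be informative. The formula for the forced bias covers linear perturbations only. We therefore make no claim that non-regularity is unavoidable for any particular learner in common use. What the example shows is that a regular procedure needs information beyond rate conditions and condition (2), such as a bound on the complexity of a class that approximates the well-estimated nuisance parameter.

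## Appendix A. Auxiliary results

### A.1 Two bounds in total variation

Let $Q(x,y,\Sigma)$ be the law of $(L,S,F)$ when $(S-x^TL,\,F-y^TL)$ is $N(0,\Sigma)$ and independent of $L$. In the next two lemmas, $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/2,2]$.

**Lemma 6.** *For an absolute constant $C$,*
$$\|Q(x,y,\Sigma)^n-Q(x',y',\Sigma')^n\|_{TV}\le C\sqrt n\,\big(\|x-x'\|+\|y-y'\|+\|\Sigma-\Sigma'\|\big).$$

*Proof.* The Gaussian formula bounds the Kullback–Leibler divergence for one observation by a constant times the square of the bracket. Apply additivity and Pinsker's inequality. ∎

**Lemma 7.** *For $a=(\delta,\lambda)^T$ and a finite set $B$ of indices,*
$$\Big\|\frac1{|B|}\sum_{k\in B}Q(x+\delta e_k,\,y+\lambda e_k,\,\Sigma)^n-Q(x,y,\Sigma+aa^T)^n\Big\|_{TV}^2\le\frac{\exp(2n\|a\|^2)}{|B|}.$$

*Proof.* Let $Q_0=Q(x,y,\Sigma+aa^T)$ and $E=(S-x^TL,F-y^TL)$. The vector $E$ has the same marginal law under $Q_0$ and under each component of the mixture. The likelihood ratio $\Lambda_k$ of the $k$th component, for one observation, is therefore a function of $(E,L_k)$ with $Q_0(\Lambda_k\mid E)=1$.

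For $k\ne k'$, conditional independence given $E$ yields $Q_0\Lambda_k\Lambda_{k'}=1$. The squared multiple correlation of $L_k$ with $E$ under the $k$th component is $\rho^2=a^T(\Sigma+aa^T)^{-1}a$, and a Gaussian integral gives
$$Q_0\Lambda_k^2=(1-\rho^2)^{-1}=1+a^T\Sigma^{-1}a\le\exp(2\|a\|^2).$$
The chi-squared divergence of the mixture from $Q_0^n$ is thus at most $\exp(2n\|a\|^2)/|B|$. This divergence dominates the squared total variation distance. ∎

### A.2 An averaging lemma

**Lemma 8.** *Let $(\mathcal F_j)$ be a filtration and $(D_j)$ a uniformly bounded sequence of random variables. Suppose that $D_j-\mathbb E(D_j\mid\mathcal F_j)$ and $\mathbb E(D_j\mid\mathcal F_{j-1})$ both tend to zero uniformly. Then $J^{-1}\sum_{j\le J}D_j\to0$ almost surely.*

*Proof.* Up to terms that tend to zero, $D_j$ equals the bounded martingale difference $\mathbb E(D_j\mid\mathcal F_j)-\mathbb E(D_j\mid\mathcal F_{j-1})$. Apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. ∎

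### A.3 Properties of the recursion

Fix a start. All bounds in this subsection are uniform over the draws.

We have $\|\xi_j\|+\|\eta_j\|\le4\sqrt j\,w_j$. Hence $x^j$ converges, and $\|r^j\|\le\|x^j\|$ is bounded. It follows that
$$|\lambda_j|=O\big(\sqrt j\,2^jn_j^{b-1/2}\big). \tag{4}$$
Since $b<1/4$, we obtain $\lambda_j=o(\delta_j)$. Summing the increments gives
$$\|x-x^j\|+\|y-y^j\|=O(n_{j+1}^{-b})=O(n_j^{-2}). \tag{5}$$
The constants in (4) and (5) depend on the start only through a bound on $\|x^{j_0}\|$. Since $N_j=n_j^{1+o(1)}$, we also have
$$\lambda_j^2=o(N_j^{-1/2}),\qquad \delta_j\lambda_j+\langle r^{j-1},\eta_j\rangle=O(\delta_jh_j)=o(N_j^{-1/2}). \tag{6}$$

Now let the start be admissible. The draws range over a product of finite sets, and by (5) the limit $(x,y)$ depends continuously on them. The set of limits is therefore compact, so $\|y\|$ and $\|r\|$ are bounded away from zero. The map $r(\cdot,\cdot)$ is Lipschitz near this set, and hence
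$$\|r-r^{j-1}\|=O(\delta_j). \tag{7}$$

**Lemma 9.** *For an admissible start, $\langle r,\,y-y^{j-1}\rangle=o(N_j^{-1/2})$.*

*Proof.* The vectors $x^{j-1},y^{j-1},\xi_j,\eta_j$ all vanish at coordinate $k_j$. By (5), the $k_j$th entry of $r=x-\kappa y$ is therefore $\delta_j-\kappa\lambda_j+O(n_j^{-2})$. Using (3), (5) and (7),
$$\langle r,y-y^{j-1}\rangle=\langle r^{j-1},\eta_j\rangle+\delta_j\lambda_j+O\big(\delta_j\sqrt j\,w_j+\lambda_j^2+n_j^{-2}\big).$$
Here $\delta_j\sqrt j\,w_j=n_j^{-1/2-b+o(1)}$, and (6) handles the remaining terms. ∎

## Appendix B. Proof of Theorem 1

Write $d=y-\hat y$, and let $d^\perp$ be its component orthogonal to $y$. Conditional expectations of jointly Gaussian variables are linear projections, and $\langle x,d^\perp\rangle=\langle r,d\rangle$. Consequently,
$$\|\mathbb E(S\mid y^TL,\hat y^TL)-\mathbb E(S\mid y^TL)\|_{P,2}\;\|d^\perp\|=|\langle r,d\rangle|. \tag{8}$$

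**Step 1: part (i).** Consider one half of the sample, with empirical measure $\mathbb P$, and condition on the other half. Put
$$X=\hat y^TL,\qquad \hat r=r(x,\hat y),\qquad S'=\varepsilon_S+\hat r^TL,\qquad F'=\varepsilon_F+d^TL .$$
Both $S-S'$ and $F-F'$ are multiples of $X$. The average score at $\theta_0$ is therefore
$$\mathbb P(S'F')-\mathbb P(S'X)\,\mathbb P(XF')/\mathbb P(X^2).$$
We have $P(S'X)=0$, $P(XF')=o_P(1)$ and $\mathbb P(X^2)\to\|y\|^2$ in probability. The second term is thus $o_P(n^{-1/2})$.

Since $S'F'\to V\psi$ in $L_2(P)$, in probability, Chebyshev's inequality gives
$$\mathbb P(S'F')=V\,\mathbb P\psi+\langle\hat r,d\rangle+o_P(n^{-1/2}).$$
Moreover $\langle\hat r,d\rangle=\langle r,d\rangle+O_P(\|d\|^2)$. This is $o_P(n^{-1/2})$ by (8) and Assumptions 1 and 2.

The residuals of $S$ and $F$ differ from $\varepsilon_S+r^TL$ and $\varepsilon_F$ by $o_P(1)$ in the empirical $L_4$ norm. Hence $\mathbb P(\tilde A^2)\to V$, and the sample variance of the score tends to $V^2\tau^2$. Combining the two halves proves both expansions. Le Cam's third lemma gives the limit under $P_{n,s}$.

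**Step 2: exact recovery.** Let $(\gamma,\beta)\in\Omega$ and $n\in[N_j,N_{j+1})$. We show that $(\hat x,\hat y)=(x^j,y^j)$ with probability tending to one. Both $x^j$ and $y^j$ have entries in $h_j\mathbb Z$, and both are supported on
$$I_j=\{1,\dots,j\}\cup\{k_i:j_0<i\le j\}.$$

The screening statistics have means $\gamma_k$ and $\beta_k+\theta_0\gamma_k$. For $k\notin I_j$, both are $O(n_j^{-2})$ by (5). For $k\in I_j$ with $k>j$, we have $|x_k|\ge\delta_j/2$ once $j$ is large. One of the two means is then at least $\delta_j/\{2(1+|\theta_0|)\}$ in absolute value.

Products of Gaussian variables are sub-exponential. By Bernstein's inequality, the probability that some screening statistic deviates from its mean by more than $\delta_j/(2j)$ is at most
$$4p_j\exp\big(-c\,8^jn_j^{1-2b}/j^2\big)\to0,$$
where $c>0$ is a constant. So $I_j$ is selected with probability tending to one.

The covariance matrix of $(A,L_{I_j})$ has eigenvalues bounded away from zero and infinity. By (5), the population coefficients of the covariates in the two regressions on $I_j$ are within $O(n_j^{-2})$ of their stage-$j$ values. The regressions are Gaussian with at most $2j+1$ regressors, so their sampling errors are
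$$O_P\big(\sqrt{j/n}\big)=O_P\big(\sqrt j\,2^{-j/2}h_j\big)=o_P(h_j).$$
Rounding therefore recovers $(x^j,y^j)$ exactly.

**Step 3: part (ii).** Work on the event of exact recovery. Since $n<8^{j+1}n_{j+1}$, (3)–(5) give
$$\|y-y^j\|=O(8^jn^{b-1/2}),\qquad \|x-x^j\|=O(8^jn^{-b}).$$
As $8^j\le c_n$, Assumption 1 holds.

Next,
$$d=\eta_{j+1}+\lambda_{j+1}e_{k_{j+1}}+O(n_{j+1}^{-2}).$$
Let $T=\{k:k>j/2\}$. The nonzero entries of $\eta_{j+1}$ are within a factor of two of one another. At least half of them lie in $T$, and $k_{j+1}\in T$. Hence $\|d_T\|\ge\|d\|/3$ for large $j$. Since $\|y_T\|\to0$, eventually
$$\|d^\perp\|\ge\|d_T\|-\|d\|\,\|y_T\|/\|y\|\ge\|d\|/4 .$$
By (8), the product in Assumption 2 is at most $4|\langle r,d\rangle|$. By Lemma 9, this is $o(N_{j+1}^{-1/2})=o(n^{-1/2})$.

**Step 4: part (iii).** Linearly independent pairs form a dense open subset of $\ell_2\times\ell_2$. Given such a pair, truncate it after $j_0$ coordinates and round to $h_{j_0}\mathbb Z$. By (5), for large $j_0$ every limit from this start lies in any prescribed neighbourhood of the pair. The start is then admissible, which proves the claim about $\Pi$.

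For $t\neq0$, let $P_t$ have exposure effect $\theta_0+ts_\theta$ and nuisance parameters in $\Omega$ within $t^2$ of $(\gamma+ts_g,\beta+ts_m)$. By part (ii), $P_t\in\mathcal M$. Its Hellinger distance from the straight-line path is $O(t^2)$. The two paths thus have the same score, and their $n$-fold products at $t=n^{-1/2}$ are within $O(n^{-1/2})$ in total variation. ∎

## Appendix C. Proof of Theorem 2

There are countably many starts, so we may fix one. Let $\mathcal F_j$ be generated by the draws up to stage $j$. Finitely many stages do not affect the limit of $\operatorname{Av}_J$, so we take $j$ large. Since $\theta_0$ is fixed, $\phi_n$ is a function of the observations on $(L,S,F)$.

**Step 1: reparametrisation.** Let $\Sigma(\rho)$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. For $q=(q_0,q_x,q_y)\in\mathcal H$, define
$$Q_{n,q}=Q\big(x+q_x/\sqrt n,\ y+q_y/\sqrt n,\ \Sigma(q_0/\sqrt n)\big)^n,\qquad \bar q=q_0+\langle r,q_y\rangle .$$

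Under $P_{n,s}$, the coefficient vector of $Y-\theta_0A$ on $L$ is $\beta+(s_m+s_\theta\gamma)/\sqrt n+O(1/n)$. The residual covariance matrix of $(S,F)$ is $\Sigma(s_\theta/\sqrt n)+O(1/n)$. Lemma 6 therefore gives $\|P_{n,s}-Q_{n,q}\|_{TV}\to0$, where
$$q=\begin{cases}(s_\theta,\ s_g,\ s_m+s_\theta\gamma)&\text{in Scenario M},\\ (s_\theta,\ s_m+s_\theta\gamma,\ s_g)&\text{in Scenario G}.\end{cases}$$
Using $\langle r,x\rangle=\|r\|^2$, we find $\bar q=V\nu(s)$ in both cases. It thus suffices to prove that, almost surely,
$$\operatorname{Av}_J\big(Q_{n,q}\phi_n-Q_{n,(\bar q,0,0)}\phi_n\big)\to0\qquad\text{for all }q\in\mathcal H. \tag{9}$$

By Lemma 6, the terms in (9) are Lipschitz in $q$ on bounded sets, uniformly for large $n$. We need only prove (9) almost surely for each $q$ in a countable dense set. From now on, $q$ has finitely many nonzero entries, all of them dyadic rationals.

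**Step 2: removing later stages.** Let $n=n_j$ and $\bar q_j=q_0+\langle r^{j-1},q_y\rangle$. Let $Q^j_q$ denote $Q_{n,q}$ with $(x,y)$ replaced by $(x^j,y^j)$. By (5), (7) and Lemma 6, the $j$th term of (9) differs by a uniform $o(1)$ from
$$D_j=Q^j_q\phi_n-Q^j_{(\bar q_j,0,0)}\phi_n .$$
This variable is bounded and $\mathcal F_j$-measurable. By Lemma 8, it remains to show that $\mathbb E(D_j\mid\mathcal F_{j-1})\to0$ uniformly.

**Step 3: averaging over the hidden confounder.** Condition on $\mathcal F_{j-1}$. For small vectors $\xi$ and $\eta$, define
$$R(\xi,\eta)=Q\left(x^{j-1}+\xi,\ y^{j-1}+\eta,\ \begin{pmatrix}1+\delta_j^2&\sigma(\eta)\\ \sigma(\eta)&1\end{pmatrix}\right)^{n},\qquad \sigma(\eta)=\frac{\bar q_j}{\sqrt n}-\langle r^{j-1},\eta\rangle .$$

Hold $\xi_j$ and $\eta_j$ fixed, which also fixes $\lambda_j$. Apply Lemma 7 to the average of $Q^j_q$ over $k_j\in B_j$, with $a=(\delta_j,\lambda_j)^T$. For large $j$ we have $2n\|a\|^2\le3n^{1-2b}$ and $|B_j|\ge\tfrac12\exp(jn^{1-2b})$. The bound in the lemma tends to zero.

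The resulting covariance matrix is $\Sigma(q_0/\sqrt n)+aa^T$. By (6), its diagonal entries are $1+\delta_j^2$ and $1+o(n^{-1/2})$. Also by (6), its off-diagonal entry is
$$\frac{q_0}{\sqrt n}-\langle r^{j-1},\eta_j\rangle+o(n^{-1/2})=\sigma\Big(\eta_j+\frac{q_y}{\sqrt n}\Big)+o(n^{-1/2}).$$
By Lemma 6, the average of $Q^j_q$ over $k_j$ is therefore within $o(1)$ in total variation of
$$R\big(\xi_j+q_x/\sqrt n,\ \eta_j+q_y/\sqrt n\big).$$
The same argument shows that the average of $Q^j_{(\bar q_j,0,0)}$ is within $o(1)$ of $R(\xi_j,\eta_j)$. Both errors are uniform over the draws.

**Step 4: averaging over the visible increments.** Each of the first $j$ entries of $\xi_j$ and $\eta_j$ is uniform on $4^j$ consecutive grid points. A shift by $u/\sqrt n$ moves such an entry by $2^ju$ grid steps. When $u$ is a dyadic rational and $j$ is large, this number is an integer, and the shift changes the distribution of the entry by at most $2^{-j}|u|$ in total variation. Hence
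$$|\mathbb E(D_j\mid\mathcal F_{j-1})|\le2^{-j}\big(\|q_x\|_1+\|q_y\|_1\big)+o(1).$$
This proves (9), and with it the theorem. ∎

**Proof of Corollary 3.** Since $r\ne0$, the values of $s_\theta$ and $\mu_s$ can be prescribed separately.

For (i), apply Theorem 2 with $s'_\theta=0$ and $\mu_{s'}=\nu(s)$.

For (ii), note that the range of $\mathbb B$ consists of all functions $c\,\epsilon U+\epsilon u^TL+Uv^TL$. Hence there is an $s^\dagger\in\mathcal H$ with $\mathbb Bs^\dagger=\psi/\tau^2$. It satisfies $\nu(s^\dagger)=1$, and its Fisher information is $\tau^{-2}$. Take $s'=\nu(s)s^\dagger$. By local asymptotic normality and the Neyman–Pearson lemma, $\limsup_nP_{n,s'}\phi_n$ is at most the stated bound. Now apply Theorem 2.

For (iii), let $t$ be a positive integer, and choose $s$ with $s_\theta=t$ and $\mu_s=-t$. Apply Theorem 2 with $s'=0$ to the indicator that $\theta_0+t/\sqrt n\in C_n$. Outside one null set, for every $t$,
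$$\liminf_J\operatorname{Av}_J\big\{P_{n,0}(\theta_0+t/\sqrt n\in C_n)\big\}\ge1-\alpha .$$
The interval also covers $\theta_0$ with limiting probability at least $1-\alpha$. Therefore $\limsup_nP_{n,0}(\sqrt n\,|C_n|\ge t)\ge1-2\alpha$ for every $t$. ∎

## Appendix D. Proof of Theorem 4

Let $Z_n=\sqrt n(T_n-\theta_0)$. After rescaling, Theorem 2 applies to the real and imaginary parts of $e^{i\omega Z_n}$, simultaneously for all rational $\omega$.

**Step 1: part (i).** Suppose that $T_n$ is regular at a law outside the exceptional set, and let $\chi$ be the characteristic function of its limit. Take $s'=(1,0,0)$, and take $s$ with $s_\theta=0$ and $\mu_s=1$. Theorem 2 gives $\chi(\omega)=e^{i\omega}\chi(\omega)$ for all rational $\omega$. This is impossible, since $\chi$ does not vanish near zero.

**Step 2: equivariance in $\theta$.** Fix $(\gamma,\beta)$ and rational numbers $\omega$ and $t$. Let $H_j(\theta)$ be the expectation of $\exp\{i\omega\sqrt{n_j}(T_{n_j}-\theta)\}$ when the exposure effect is $\theta$. By Pinsker's inequality, $H_j$ is Lipschitz with constant $O(\sqrt{n_j})$. Put
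$$D_j(\theta)=H_j(\theta+t/\sqrt{n_j})-H_j(\theta).$$

Let $\theta$ be uniform between two consecutive integers, and let $\mathcal F_j$ be generated by the dyadic intervals of length $h_j$. On each such interval, $D_j$ varies by $O(2^{-j})$. Its average over an interval of length $h_{j-1}$ has modulus at most $2|t|n_j^{-1/2}/h_{j-1}$, which tends to zero. By Lemma 8, the averages of $D_j(\theta)$ over $j\le J$ tend to zero for almost every $\theta$. The Lipschitz bound extends this from rational $t$ to all real $t$ simultaneously.

Take $t=\nu(s)$, and apply Theorem 2 with $s'=(t,0,0)$. We obtain
$$\operatorname{Av}_J\big(P_{n,s}e^{i\omega Z_n}-e^{i\omega\nu(s)}P_{n,0}e^{i\omega Z_n}\big)\to0 \tag{10}$$
for all $s\in\mathcal H$ and all rational $\omega$.

The two limits combined here need only be checked on countable dense sets of $s$ and $t$. Their exceptional sets are therefore jointly measurable in $(\theta_0,\gamma,\beta)$. By Fubini's theorem, (10) holds at almost every law under the product measure.

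**Step 3: the convolution.** We follow the characteristic function proof of Hájek's theorem (Bickel et al., 1993, Section 2.3). Fix a law at which (10) holds and $Z_n$ converges in distribution. Let $\Delta_n=\sqrt n\,\mathbb P_n\psi$. The averages over $j\le J$ of the laws of $(Z_{n_j},\Delta_{n_j})$ under $P$ are tight. Let $(Z,\Delta)$ be a subsequential limit. Then $Z$ has the limit law of $Z_n$, and $\Delta\sim N(0,\tau^2)$.

With $s^\dagger$ as in the proof of Corollary 3, the likelihood ratio of $P_{n,ts^\dagger}$ to $P_{n,0}$ is
$$\exp\{t\Delta_n/\tau^2-t^2/(2\tau^2)+o_P(1)\}.$$
It is uniformly integrable by contiguity. Hence (10) gives, for all real $t$,
$$\mathbb E\exp\{i\omega Z+t\Delta/\tau^2-t^2/(2\tau^2)\}=e^{i\omega t}\,\mathbb Ee^{i\omega Z}.$$
Both sides are entire functions of $t$. Setting $t=-i\omega\tau^2$ yields
$$\mathbb Ee^{i\omega Z}=e^{-\omega^2\tau^2/2}\,\mathbb Ee^{i\omega(Z-\Delta)}.$$
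By continuity this holds for all real $\omega$. So $Z\sim N(0,\tau^2)*\mathcal K$, where $\mathcal K$ is the law of $Z-\Delta$.

Finally, suppose that $Z_n-s_\theta=\sqrt n(T_n-\theta_n)$ converges under $P_{n,s}$. By (10), its limit has characteristic function $e^{i\omega\mu_s}\mathbb Ee^{i\omega Z}$. ∎

## Appendix E. Proof of Proposition 5

Fix an admissible start and take $n=2n_j$. By Step 2 of Appendix B, both halves return $(x^{j-1},y^{j-1})$ with probability tending to one. The error of each estimator is then its drift plus $O_P(n^{-1/2})$, divided by a quantity with a positive limit.

By (3), (5), (6) and Lemma 9, the two drifts are
$$\langle x-x^{j-1},\,y-y^{j-1}\rangle=-\langle r^{j-1},\eta_j\rangle+o(n_j^{-1/2}),$$
$$\langle x,\,y-y^{j-1}\rangle=\kappa\langle y^{j-1},\eta_j\rangle+o(n_j^{-1/2}).$$

By the compactness noted in Appendix A.3, there are constants $K$ and $c>0$ such that, for large $j$, each of $r^{j-1}$ and $y^{j-1}$ has an entry of modulus at least $c$ among its first $K$ coordinates. The corresponding entry of $\eta_j$ is uniform on a grid of span $w_j$ and is independent of the others. Given $\mathcal F_{j-1}$, each of the inner products $\langle r^{j-1},\eta_j\rangle$ and $\langle y^{j-1},\eta_j\rangle$ therefore has modulus at least $cw_j/8$ with probability at least $1/2$.

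By the conditional Borel–Cantelli lemma, each of these events occurs infinitely often, almost surely. Since $\sqrt{n_j}\,w_j=2^j\to\infty$, the result follows. ∎
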